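# Cost-independent formulations for the restricted shortest path problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation schemes for the restricted shortest path problem that meet the delay bound exactly build their tables after seeing the costs. We ask whether a small formulation can be fixed in advance, from the graph and the delay constraint alone, and still approximate the optimum for every non-negative cost vector.

For linear programs the answer is yes, at quasi-polynomial size. Given a directed graph with $m$ edges, non-negative rational delays and $0<\varepsilon\le 1$, we construct a relaxation with integrality gap at most $1+\varepsilon$ and size $(m/\varepsilon)^{O(\log m/\log\log m)}$. Even for the special case of minimum knapsack, the best earlier bound we know is gap $2+\varepsilon$ with size $\varepsilon^{-O(1)}m^{O(\log m)}$.

For two standard forms of dynamic programming the answer is no. On an infinite family of series-parallel graphs, every expanded network with a finite approximation ratio has size at least $2^{m^{1/19}}$. So does every $(\min,+)$ program with ratio at most $2^{m^{1/19}}$.

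## 1. Introduction

In the restricted shortest path problem each edge of a graph has a cost and a delay, and we look for a cheapest *$T$-path*, that is, an $s$–$t$ path of delay at most $T$. Hassin [13] gave a fully polynomial approximation scheme for acyclic graphs, and Lorenz and Raz [17] gave a faster one for all graphs. Phillips [20] approximates the problem by shortest paths in an expanded network. Recent algorithms are much faster and allow the delay bound to be slightly exceeded [1,2].

The scheme of Lorenz and Raz first estimates the optimum by the smallest cost threshold under which a $T$-path survives. This estimate fixes a rounding unit, and the rounded costs fix the recurrence. Dynamic programs of this kind yield linear programs [18], but here one gets a different program for each cost vector. It is natural to ask whether one small formulation can serve all cost vectors. This is what is needed when the path is one part of a larger linear model, where the effective edge costs are dual prices and are unknown in advance.

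The obvious candidates fail. Rounding the delays [12] gives a small network, but admits paths that violate the bound. Keeping a copy of each node for every possible delay takes size proportional to $T$. A unit flow with average delay at most $T$ has gap $T+1$ already on two parallel edges, with delays $0,T+1$ and costs $1,0$.

Our main result is a cost-independent linear program with gap at most $1+\varepsilon$ and size $(m/\varepsilon)^{O(\log m/\log\log m)}$. The idea is to conserve flow only with respect to fingerprints of the accumulated delay. A dual solution is obtained from the table of minimum delays used in [17], by comparing numbers through their fingerprints. It is not enough for these comparisons to err rarely: the error bound must follow from the constraints of the program. We show that it does for a suitable polynomial fingerprint. Our second result is that expanded networks and $(\min,+)$ programs cannot achieve anything similar. They need size $2^{m^{\Omega(1)}}$ even for very large ratios.

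The closest earlier work concerns knapsack problems, where the graph is a chain of pairs of parallel edges. Van Vyve and Wolsey [25] asked for small $(1+\varepsilon)$-approximate formulations of maximum knapsack. Bienstock [5] gave one of polynomial size for fixed $\varepsilon$, with an exponent that grows with $1/\varepsilon$. For minimum knapsack, the exponentially many inequalities of Carr et al. [7] have gap 2, and the relaxation of Bienstock and McClosky [6] depends on the costs. Bazzi et al. [3] reached gap $2+\varepsilon$ with a cost-independent relaxation of quasi-polynomial size. We improve both their gap and their size. Jukna and Seiwert [15] studied approximation by $(\min,+)$ programs and proved lower bounds for other problems.

We borrow several tools. Comparing integers by fingerprinting their prefixes is standard in communication complexity [19], and protocols were related to extended formulations in [10]. Our fingerprint is the Schwartz–Zippel test [22], and we multiply inequalities in the manner of Sherali and Adams [23]. The lower bound uses the game of Karchmer and Wigderson [16] and the simulation method of Raz and McKenzie [21], in the form given by Chattopadhyay et al. [8]. To that method we add a step that changes the pairing between the inputs of the two players.

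Section 2 gives the definitions and two earlier results. Section 3 contains the linear program, followed by the lower bound.

## 2. Problem definition and earlier results

**Definition 1.** An *instance* consists of a directed graph $G=(V,E)$ with $m$ edges and no isolated nodes, distinct nodes $s,t$, rational delays $d_e\ge0$, and a rational bound $T$. Parallel edges are allowed, and we assume that a $T$-path exists. Costs are not part of the instance. For $c\in\mathbb R^E_{\ge0}$, we write $c^*$ for the minimum cost of a $T$-path.

**Definition 2.** A *formulation* depends only on the instance and assigns a value $\mathrm{val}(c)$ to each $c\ge0$. It has *ratio* $\rho$ if $c^*/\rho\le \mathrm{val}(c)\le\rho c^*$ for all $c\ge 0$. We consider three kinds.

- A *linear relaxation* is a polyhedron in variables $(x,y)$, with $x\in\mathbb R^E$, whose projection to $x$ contains the incidence vectors of all $T$-paths. Its value is $\min c\cdot x$, and its size is the number of variables and constraints. Its ratio is also called its *gap*.
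- An *expanded network* is a directed graph with a source and a sink, in which each arc length is a fixed linear function of $c$ with non-negative coefficients. Its value is the distance from the source to the sink. Its size is the number of nodes and arcs.
- A *$(\min,+)$ program* is a circuit with inputs $c_e$, in which each gate computes the minimum or the sum of two earlier values. Its value is its output, and its size is the number of inputs and gates.

The first theorem below is stated for comparison. The second is used in our construction.

**Theorem 1** (Bazzi et al. [3]). *For every $0<\varepsilon<1$, every minimum knapsack problem with $m$ items has a cost-independent linear relaxation with gap at most $2+\varepsilon$ and size $\varepsilon^{-O(1)}m^{O(\log m)}$.*

**Theorem 2** (Frank and Tardos [11]). *Given $w\in\mathbb Q^r$ and a positive integer $N$, one can find in polynomial time $\bar w\in\mathbb Z^r$ with $\|\bar w\|_\infty\le 2^{4r^3}N^{r(r+2)}$, such that $w\cdot z$ and $\bar w\cdot z$ have the same sign for every integer vector $z$ with $\|z\|_1\le N-1$.*

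Apply Theorem 2 to $w=(d,T)$ with $N=m+2$. This replaces the delays and the bound by non-negative integers of $O(m^3)$ bits, and leaves the set of $T$-paths unchanged.

## 3. Main results

We begin with the linear program. Logarithms are to base 2, and $[\,\cdot\,]$ denotes the indicator of a condition.

After applying Theorem 2, we normalize the instance as follows. Delete the edges of delay greater than $T$, fixing $x_e=0$ for them. Attach at $t$ a chain that has, for each integer $i\ge0$ with $2^i\le T$, two parallel edges of delays $0$ and $2^i$. These edges always have cost zero, and the end of the chain becomes the new $t$. Finally, double $T$ and all delays.

The optimum $c^*$ is unchanged, $T$ and all delays are even, and each original $T$-path extends to a path of delay exactly $T$. Let $M=O(m^3)$ be the new number of edges. Let $K\ge2$ be the least integer with $K^K>\log(T+2)$, and put

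$$B=K^K,\qquad \eta=\frac{\varepsilon}{2M},\qquad \delta=\frac{\eta}{3B^3}.$$

Let $q$ be the least prime with $q\ge B/\delta$. Then $K=O(\log m/\log\log m)$, $B=m^{O(1)}$ and $q=(m/\varepsilon)^{O(1)}$.

An integer $0\le a<2^B$ has bits $a_0,\dots,a_{B-1}$, with $a_0$ the least significant. A position $0\le p<B$ has base-$K$ digits $p_1,\dots,p_K$. For $0\le j\le B$, we encode the bits of $a$ from position $j$ upwards by the polynomial

$$f_{a,j}(Z_1,\dots,Z_K)=\sum_{p=j}^{B-1}a_p\,Z_1^{p_1}\cdots Z_K^{p_K}\qquad\text{over }\mathbb F_q .$$

**Definition 3.** Let $\sigma\in\mathbb F_q^K$, $0\le j\le B$, $0\le p<B$ and $0\le i\le K$. The *probe* $(j,p,i)$ at $\sigma$ maps $a$ to the coefficient of $Z_{i+1}^{p_{i+1}}\cdots Z_K^{p_K}$ in

$$f_{a,j}(\sigma_1,\dots,\sigma_i,Z_{i+1},\dots,Z_K).$$

A *test* is the indicator that some collection of at most $K+1$ probes, all at the same $\sigma$, take prescribed values.

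Each probe is a linear form modulo $q$ in the bits of $a$. At every $\sigma$, the probes include the bits $a_p$ (take $i=j=0$) and the fingerprints $f_{a,j}(\sigma)$ (take $i=K$). The constant 1 is a test. Since $K\le B\le q$, there are $q^{O(K)}$ tests.

Fix an even delay $0\le d\le T$, and let $R_d$ be the set of odd $a>0$ with $a+d<2^B$. A *term of degree $r$* is a product of $r$ factors, each of the form $\varphi(a)$ or $\varphi(a+d)$ for a test $\varphi$. For real functions on $R_d$, write

$$h\preceq_r h'$$

if $h'-h$ is a non-negative linear combination of terms of degree $r$. Such inequalities can be added and chained, and $r$ can always be increased. We use two further rules.

- If $h\preceq_r h'$ and $0\preceq_{r'}h''$, then $hh''\preceq_{r+r'}h'h''$.
- If $h'-h$ is non-negative and is determined by at most $K+1$ probes of $a$ at a single $\sigma$, then $h\preceq_1h'$. The same holds for probes of $a+d$.

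We now define an approximate comparison between an odd number $a$ and a fixed even number $0\le b<2^B$. With $\sigma$ uniform in $\mathbb F_q^K$, consider the following functions of $a$:

$$z_p=[a_p\ne b_p],\qquad E_j=\Pr_\sigma\big(f_{a,j}(\sigma)=f_{b,j}(\sigma)\big),\qquad w_j=z_jE_{j+1},$$

$$g(a,b)=\sum_{j:\,b_j=1}w_j,\qquad \bar g(a,b)=\sum_{j:\,b_j=0}w_j .$$

The sums range over $0\le j<B$. If $j$ is the highest position where $a$ and $b$ differ, then $w_j=1$. Hence

$$g(a,b)\ge1\ \text{ if } a<b,\qquad\qquad g(a,0)=0. \tag{1}$$

Both $w_j$ and $z_jE_j$ are averages of $0/1$ functions of two probes. Therefore $0\preceq_1w_j\preceq_11$ and $0\preceq_1 z_jE_j$. The proofs of the next two lemmas apply to all odd numbers below $2^B$, so both lemmas also hold with $a+d$ in place of $a$.

**Lemma 1.** *If $p\ge j$, then $z_pE_j\preceq_1\delta$.*

**Proof.** For a given $\sigma$, let $\xi_i$ be the value of the probe $(j,p,i)$ on $a$ minus its value on $b$. Then $\xi_0=a_p-b_p$ and $\xi_K=f_{a,j}(\sigma)-f_{b,j}(\sigma)$. We have

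$$[\xi_0\ne0,\ \xi_K=0]\ \preceq_1\ \sum_{i=1}^K[\xi_{i-1}\ne0,\ \xi_i=0], \tag{2}$$

because this inequality holds pointwise and involves only $K+1$ probes. The average of its left side over $\sigma$ is $z_pE_j$.

Fix $i$ and $\sigma_1,\dots,\sigma_{i-1}$. Then $\xi_i$ is a polynomial in $\sigma_i$ of degree less than $K$. Its coefficients are determined by the $K$ probes $(j,p',i-1)$, where $p'$ agrees with $p$ outside digit $i$. These probes do not depend on $\sigma_i,\dots,\sigma_K$, so we may regard them as probes at a single point.

One of the coefficients is $\xi_{i-1}$. Thus $\Pr_{\sigma_i}(\xi_{i-1}\ne0,\ \xi_i=0)$ is determined by these $K$ probes and is at most $K/q$. It is therefore $\preceq_1K/q$. Averaging (2) gives $z_pE_j\preceq_1K^2/q$, and $K^2/q\le B/q\le\delta$. □

**Lemma 2.** *We have $1\preceq_1 g+\bar g\preceq_11+B\delta$ and $0\preceq_1g\preceq_11+B\delta$.*

**Proof.** If $a_j=b_j$, then $E_j=E_{j+1}$. Thus $E_{j+1}-E_j=w_j-z_jE_j$ for every $a$. Also $E_B=1$, and $w_0=E_1$ because $a$ is odd and $b$ is even. Summing over $1\le j<B$ gives

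$$g+\bar g=1+\sum_{j=1}^{B-1}z_jE_j .$$

The claims follow from Lemma 1, together with $0\preceq_1 g$ and $0\preceq_1\bar g$. □

**Lemma 3.** *Let $h$ be a real affine function of the bits of $a$ and of $a'=a+d$. If $h\ge0$ on $R_d$, then $0\preceq_2h$.*

**Proof.** In the binary addition of $a$ and $d$, the pair $(a_p,a'_p)$ determines the carry $\kappa$ into position $p$ and the carry $\kappa'$ out of it. Form a layered graph with an arc from $(p,\kappa)$ to $(p+1,\kappa')$ for each position and each such pair, allowing only $a_0=1$ at position 0. The paths from $(0,0)$ to $(B,0)$ correspond exactly to the elements of $R_d$. Delete all nodes and arcs that lie on no such path.

Since $h$ is affine, we can assign arc lengths so that the path of $a$ has length $h(a)$. Use distances from $(0,0)$ as node potentials. Then $h(a)$ equals $\min_{R_d}h$ plus the sum of the reduced lengths along this path, and all these numbers are non-negative. The indicator that the path uses a given arc is a term of degree 2. □

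If $b'\le b+d$, then $a+d<b'$ implies $a<b$. The next lemma is the corresponding statement for $g$.

**Lemma 4.** *Let $0\le b,b'<2^B$ be even, with $b'\le b+d$. Then*

$$g(a+d,b')\preceq_4 g(a,b)+\eta .$$

**Proof.** Unprimed symbols refer to $(a,b)$, and primed symbols to $(a+d,b')$. Fix positions $j,l$ with $b_j=0$ and $b'_l=1$. We claim that

$$1\preceq_2(1-z_j)+(1-z'_l)+\sum_{p>j}z_p+\sum_{p>l}z'_p. \tag{3}$$

The right side is a non-negative integer. If it were zero, we would have $a>b$ and $a+d<b'$, contrary to $b'\le b+d$. It is also affine in the bits, so Lemma 3 proves (3).

Multiply (3) by $w_jw'_l$. The first two summands vanish, and we get

$$w_jw'_l\preceq_4\sum_{p>j}z_pw_jw'_l+\sum_{p>l}z'_pw_jw'_l .$$

For $p>j$, Lemma 1 gives

$$z_pw_jw'_l=(z_pE_{j+1})\,z_jw'_l\ \preceq_3\ \delta z_jw'_l\ \preceq_2\ \delta .$$

The second sum is treated symmetrically. Hence $w_jw'_l\preceq_42B\delta$, and summing over $j$ and $l$ gives $\bar gg'\preceq_42B^3\delta$. By Lemma 2,

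$$g'\ \preceq_2\ gg'+\bar gg'\ \preceq_4\ (1+B\delta)g+2B^3\delta\ \preceq_1\ g+B\delta(1+B\delta)+2B^3\delta .$$

The constant on the right is at most $3B^3\delta=\eta$. □

The linear program is given in Fig. 1. One may think of $y_{e,\psi}$ as the amount of flow that enters $e$ with a clock value $a$ satisfying $\psi(a)=1$, where the clock starts at 1.

> **Fingerprint Flow [FF]** $(G,s,t,d,T,\varepsilon)$
>
> There is a variable $y_{e,\psi}\ge0$ for each edge $e$ and each term $\psi$ of degree 4 for the delay $d_e$. The constraints are:
>
> 1. For each edge $e$: $\ x_e=y_{e,1}\le1$.
> 2. For each edge $e$: the vector $(y_{e,\psi})_\psi$ lies in $W_e=\operatorname{span}_{\mathbb R}\{(\psi(a))_\psi: a\in R_{d_e}\}$.
> 3. For each node $v$ and each test $\varphi$:
> $$\sum_{e\text{ into }v}y_{e,\varphi(a+d_e)}-\sum_{e\text{ out of }v}y_{e,\varphi(a)}=[v=t]\,\varphi(T+1)-[v=s]\,\varphi(1).$$

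Fig. 1. The linear program Fingerprint Flow (FF).

**Lemma 5.** *The incidence vector of every $s$–$t$ path of delay exactly $T$ extends to a solution of FF.*

**Proof.** For an edge $e=(u,v)$ of the path, put $y_{e,\psi}=\psi(1+\theta_u)$, where $\theta_u$ is the delay of the path up to $u$. Note that $1+\theta_u\in R_{d_e}$. For all other edges put $y_{e,\psi}=0$. Lines 1 and 2 are immediate. In line 3, the entering and leaving contributions cancel at each inner node, and the clock values at $s$ and $t$ are $1$ and $T+1$. □

**Lemma 6.** *Every solution of FF satisfies $c\cdot x\ge(1-\varepsilon/2)c^*$ for every $c\ge0$.*

**Proof.** By line 2, the assignment $Y_e(\psi)=y_{e,\psi}$ extends to a well-defined linear functional on the span of the terms, viewed as functions on $R_{d_e}$. Since $y\ge0$, the relation $h\preceq_4h'$ implies $Y_e(h)\le Y_e(h')$.

For real $\lambda\ge0$, let $D(v,\lambda)$ be the minimum delay of an $s$–$v$ path of cost at most $\lambda$, or $\infty$ if there is none. This is the table of [17], with the costs left unrounded. Put

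$$b_v(\lambda)=\min\{D(v,\lambda),T+2\},\qquad \pi_v(a)=\int_0^{c^*}g(a,b_v(\lambda))\,d\lambda .$$

Each $b_v$ is a step function with finitely many even values, so $\pi_v$ is a linear combination of tests. We have $b_s(\lambda)=0$, and $b_t(\lambda)=T+2$ for $\lambda<c^*$. By (1), $\pi_s(1)=0$ and $\pi_t(T+1)\ge c^*$.

Let $e=(u,v)$. For $\lambda\ge c_e$ we have $b_v(\lambda)\le b_u(\lambda-c_e)+d_e$, and Lemma 4 gives

$$g(a+d_e,b_v(\lambda))\preceq_4g(a,b_u(\lambda-c_e))+\eta .$$

For $\lambda<c_e$, the left side is $\preceq_11+\eta$ by Lemma 2. Integrating, and using $0\preceq_1g$, we obtain

$$\pi_v(a+d_e)-\pi_u(a)\preceq_4c_e+\eta c^* .$$

By linearity, line 3 at node $v$ holds with $\pi_v$ in place of $\varphi$. Summing over all nodes gives

$$c^*\le\pi_t(T+1)-\pi_s(1)=\sum_{e=(u,v)}Y_e\big(\pi_v(a+d_e)-\pi_u(a)\big)\le\sum_e x_e(c_e+\eta c^*).$$

By line 1, the last sum is at most $c\cdot x+M\eta c^*=c\cdot x+\varepsilon c^*/2$. □

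**Complexity.** Each edge has $q^{O(K)}$ variables, and $W_e$ is described by at most that many equations. Thus FF has size $Mq^{O(K)}$.

To compute $W_e$ we use the usual basis construction for automata [24]. A term can be evaluated by reading $a_0,a_1,\dots$ in order, storing the carry and the partial sums of at most $4(K+1)$ probes. This takes $q^{O(K)}$ states. Associate with each initial string of bits a $0/1$ vector that records, in a separate group of coordinates for each term, which state has been reached. Appending a given bit acts linearly on these vectors.

Start with the string $a_0=1$. At each step, extend the current strings by both bits, and keep a subset whose vectors form a basis of the span. By induction, the kept vectors span the vectors of all strings of that length with $a_0=1$. After $B$ bits, a linear map sends the vector of $a$ to $(\psi(a))_\psi$ if the final carry is 0, and to zero otherwise. The images of the kept vectors span $W_e$. Gaussian elimination performs all these steps in time $q^{O(K)}$.

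**Theorem 3.** *For every instance with $m$ edges and every $0<\varepsilon\le1$, there is a linear relaxation with gap at most $1+\varepsilon$ and size*

$$(m/\varepsilon)^{O(\log m/\log\log m)}.$$

*It can be constructed deterministically in time polynomial in this bound and in the input length.*

**Proof.** Take FF for the normalized instance, treating the variables of the added chain as auxiliary. It is a relaxation by Lemma 5. Its gap is at most $1+\varepsilon$ by Lemma 6, since $1-\varepsilon/2\ge1/(1+\varepsilon)$. The size and the construction time were bounded above. □

**Corollary 1.** *For $0<\varepsilon\le1$, minimum and maximum knapsack with $m$ items have linear relaxations of size $(m/\varepsilon)^{O(\log m/\log\log m)}$ that are independent of the objective and have gap at most $1+\varepsilon$ for every non-negative objective.*

**Proof.** Use a chain with two parallel edges, *take* and *skip*, for each item. For minimum knapsack, *take* carries the cost and *skip* carries the weight as its delay. The bound $T$ is the total weight minus the demand.

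For maximum knapsack, first discard the items that do not fit by themselves. Let *take* carry the weight as its delay, let *skip* carry the profit as its cost, and let $T$ be the capacity. If $\Pi$ is the total profit, then $c^*=\Pi-\mathrm{OPT}\le m\,\mathrm{OPT}$. Use FF with accuracy $\varepsilon/m$. Line 3 with $\varphi=1$ makes the two $x$-variables of each item sum to 1. So the fractional profit is at most $\Pi-(1-\varepsilon/m)c^*\le(1+\varepsilon)\mathrm{OPT}$. □

We turn to the lower bound, for which the preceding notation is no longer needed. A small expanded network or $(\min,+)$ program gives a short protocol for the following game, and we construct an instance that has no short protocol.

**Definition 4.** In the *edge game* of an instance, Alice holds a $T$-path $P$ and Bob holds a subgraph $H$ with no $T$-path. They follow a deterministic protocol, whose transcript must determine an edge of $P$ outside $H$.

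The next lemma uses standard balancing arguments; see [14,16].

**Lemma 7.** *An expanded network of size $S$ and finite ratio gives a protocol with $O(\log^2S+\log m)$ bits. A $(\min,+)$ program of size $S\ge 2$ and ratio $\rho$ gives a protocol with $O(\log S\cdot\log(2\rho m))$ bits.*

**Proof.** In both cases Bob uses costs 0 on $H$ and 1 elsewhere. His optimum is positive, so the value of the formulation is positive too.

Consider an expanded network. Alice uses costs 0 on $P$ and 1 elsewhere, and gets value 0. She therefore has a simple source–sink path whose arc lengths involve only edges of $P$. Bob marks the nodes at distance 0 from the source under his costs. The source is marked and the sink is not. By binary search, with Alice naming nodes and Bob reporting their marks, they find an arc of her path that leads from a marked node to an unmarked one. Alice names this arc. Its length is positive for Bob, so it involves an edge outside $H$, which he names.

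Now consider a $(\min,+)$ program. Alice uses costs 1 on $P$ and $\rho m+1$ elsewhere, so her output is at most $\rho m$. She unfolds the circuit into a tree, keeping both children of each sum and one minimizing child of each minimum. This tree has at most $\rho m$ input leaves, all of them edges of $P$.

Call a node *positive* if its gate has a positive value for Bob. The root is positive, and every positive inner node has a positive child in the tree. Alice maintains a subtree with a positive root, from which some subtrees with non-positive roots have been removed. What remains always contains a positive input leaf.

If $r\ge2$ input leaves remain, Alice picks a node with between $r/3$ and $2r/3$ of them below it, and names its gate. If Bob reports that it is positive, she makes it the root. Otherwise she removes its subtree. After $O(\log(2\rho m))$ rounds a single input leaf remains. It is an edge of $P$ outside $H$, and she names it. □

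To construct the instance, let $k$ be a sufficiently large even integer. Put $L=8k\lceil\log k\rceil$, choose a prime $q$ with $kL<q\le2kL$, and let $\Lambda=\mathbb F_q^3$. A *link* is a pair $ij$ with $1\le i<j\le k$. A *labelling* $x$ assigns an $L$-bit number $x_{ij}$ to each link. Bit $p$ of link $ij$, for $0\le p<L$, has *weight* $2^{(i-1)L+p}$.

The graph consists of $k$ *blocks* in series. Block $i$ consists of parallel *branches*, one for each element of $\Lambda$. A branch is a chain of *stages*, one for each bit of each link containing $i$. A stage is a pair of parallel edges, named 0 and 1.

In a stage of link $ij$, one edge has the weight of the bit as its delay, and the other has delay zero. The edge with positive delay is edge 1 in block $i$ and edge 0 in block $j$. Let $T$ be the total weight of all bits of all links. The graph is series-parallel, and

$$m=2k(k-1)Lq^3=O(k^9\log^4k). \tag{4}$$

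For a labelling $x$ and $\alpha\in\Lambda^k$, let $P(x,\alpha)$ be the path that uses branch $\alpha_i$ in block $i$ and spells out the bits of $x$. Let $d_i(x)$ be its delay in block $i$. Each bit contributes its weight in exactly one of its two blocks, so $\sum_id_i(x)=T$.

Bob's subgraphs are described by *instructions*. An instruction is either the word *copy* or a pair $(j,p)$ with $2\le j\le k$ and $0\le p<L$. We identify the instructions with distinct non-zero elements of $\mathbb F_q$. For a labelling $y$ and $\beta\in\Lambda^k$, the subgraph $H(y,\beta)$ treats branch $\omega$ of block $i$ according to the inner product $\langle\omega,\beta_i\rangle$:

- If it is *copy* and $i\ne1$, keep just the edges that spell $y$.
- If it is $(j,p)$, where $j>i$ and bit $p$ of $y_{ij}$ is 0, keep only edge 1 in stage $p$ of link $ij$. Keep both edges in the lower stages of that link, and in all stages of the links $hi$ with $h<i$. In the remaining stages keep just the edges that spell $y$.
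- In all other cases keep no edge of the branch.

**Claim 1.** *The subgraph $H(y,\beta)$ contains no $T$-path.*

**Proof.** A branch of the first kind in block $i$ has delay $d_i(y)$. A path through a branch of the second kind spells a number larger than $y_{ij}$ on link $ij$, which adds at least $2^{(i-1)L}$ to the delay. On the links $hi$ it saves at most

$$\sum_{h<i}2^{(h-1)L}(2^L-1)=2^{(i-1)L}-1.$$

Its delay is therefore at least $d_i(y)+1$. Block 1 has no branch of the first kind, so every $s$–$t$ path has delay at least $T+1$. □

The next two lemmas are versions of the tools in [8,21]. Put $\tau=1/(32k)$. The *density* of a set is its size divided by the size of its ambient set.

**Lemma 8.** *For each non-zero $\gamma\in\mathbb F_q$ there is a random pair of sets $U,W\subseteq\Lambda$ with $\langle u,w\rangle=\gamma$ for all $u\in U$ and $w\in W$, such that each of $U$ and $W$ misses any fixed set of density at least $\tau$ with probability at most $1/8$.*

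**Proof.** Let $U$ be a uniformly random affine line avoiding the origin. Let $W$ consist of all $w$ with $\langle u,w\rangle=\gamma$ for every $u\in U$. Then $W$ is also a line avoiding the origin. The same operation applied to $W$ returns $U$, so $W$ is uniform too.

For independent uniform $u,v\in\Lambda$, the $q$ points $u+\lambda v$, with $\lambda\in\mathbb F_q$, are uniform and pairwise independent. By Chebyshev's inequality, they all miss the given set with probability at most $1/(\tau q)$. The vectors $u,v$ are linearly independent with probability at least $1/2$, and conditioned on this the points form a line distributed as $U$. So the probability in question is at most $2/(\tau q)\le64/L\le1/8$. □

Let $F\subseteq\{1,\dots,k\}$ with $|F|\ge2$, and let $A\subseteq\Lambda^F$. Write $A_{-i}$ for the projection that omits coordinate $i$. A *fibre* of $A$ is the set of points of $A$ lying over one point of some $A_{-i}$. Call $A$ *thick* if every fibre has at least $\tau|\Lambda|$ points. Call it *narrow in $i$* if the density of $A_{-i}$ is more than 8 times that of $A$.

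**Lemma 9.** (a) *If $A$ is narrow in no coordinate, then every subset of size at least $|A|/2$ contains a thick set of size at least $|A|/4$.*

(b) *If $A$ is thick and $U\subseteq\Lambda$, then $\{\alpha\in A:\alpha_i\in U\}_{-i}$ is thick.*

**Proof.** (a) Repeatedly delete from the subset any fibre with fewer than $\tau|\Lambda|$ points. There are at most $\sum_i|A_{-i}|\le8k|A|/|\Lambda|$ deletions, and they remove at most $8k\tau|A|=|A|/4$ points.

(b) Take a point of $A$ with $\alpha_i\in U$. Its fibre in any direction other than $i$ survives the restriction in full, and the projection is injective on that fibre. □

**Lemma 10.** *Every protocol for the edge game of this instance uses at least $k/2$ bits on some input.*

**Proof.** Suppose that a protocol always uses at most $k/2-1$ bits. We run it on the inputs $P(x,\alpha)$ and $H(y,\beta)$, and walk down its tree to a leaf that gives a wrong answer. Recall that the input pairs reaching a node form a product of a set of inputs for Alice and a set of inputs for Bob. During the walk we maintain:

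- a set $F$ of *free* blocks, whose least element is denoted by $f$;
- for each $i\notin F$, an instruction $\gamma_i$ and sets $U_i,W_i\subseteq\Lambda$ such that the inner product equals $\gamma_i$ on $U_i\times W_i$;
- a non-empty set $X$ of labellings and, for each $x\in X$, a labelling $y(x)$ and sets $A_x,B_x\subseteq\Lambda^F$;
- two positive numbers $\mu_A,\mu_B$.

For every $x\in X$ the following invariants hold.

1. Each $\alpha\in A_x$ has an extension $\hat\alpha\in\Lambda^k$, with $\hat\alpha_i\in U_i$ for $i\notin F$, such that $P(x,\hat\alpha)$ is in Alice's set at the current node. Likewise each $\beta\in B_x$ has an extension, with $\hat\beta_i\in W_i$ for $i\notin F$, such that $H(y(x),\hat\beta)$ is in Bob's set.
2. The sets $A_x$ and $B_x$ are thick, with densities at least $\mu_A$ and $\mu_B$ respectively.
3. The labellings $x$ and $y(x)$ agree on every link with an end in $F\setminus\{f\}$, and on every link $fj$ with $j>f$.
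4. For $i\notin F$, a branch of block $i$ treated according to $\gamma_i$ and $y(x)$ keeps all the edges that spell $x$.

At the root all blocks are free, $X$ contains all labellings, $y(x)=x$, $A_x=B_x=\Lambda^k$, and $\mu_A=\mu_B=1$.

We describe one step from a node that is not a leaf. We assume that $|F|\ge2$ and that $X$ has density at least $2^{1-L}$ throughout the step; both assumptions are verified below.

Say that $x$ has type $(A,i)$ if $A_x$ is narrow in $i$, type $(B,i)$ if $B_x$ is narrow in $i$, and type 0 if it has none of these types. Some type is shared by at least a $1/(2k+1)$ fraction of $X$. We discard the other members of $X$, and proceed according to this type.

*Type 0: send a bit.* Suppose that Alice speaks; the other case is symmetric. For each $x$, choose one extension of every point of $A_x$ as in invariant 1. Keep the points that send the more frequent bit, and pass to a thick subset by Lemma 9(a). Then keep at least half of $X$, so that this bit is the same for all $x$, and move to the corresponding child. The invariants hold with $\mu_A$ divided by 4.

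*Type $(A,i)$ or $(B,i)$: fix block $i$.* We first choose $\gamma_i$. If $i\ne f$, we take *copy*. Since $i>1$, invariant 3 gives invariant 4 for block $i$.

If $i=f$, let $f'$ be the next free block. Group the members of $X$ by their values on all links other than $ff'$. For $x\in X$, let $\bar x$ be the member of its group with the smallest value on $ff'$. The number of groups is at most a $2^{-L}$ fraction of the number of all labellings. Hence $x\ne\bar x$ for at least half of $X$.

Among these $x$, keep at least a $1/L$ fraction for which the highest bit where $x_{ff'}$ and $\bar x_{ff'}$ differ is in the same position $p$. Set $\gamma_f=(f',p)$. For every kept $x$, leave $A_x$ as it is and assign

$$y(x)\leftarrow y(\bar x),\qquad B_x\leftarrow B_{\bar x}.$$

Invariants 1 and 2 concern the two players separately, so they still hold. The common type is also preserved, since $\bar x$ had it.

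By invariant 3 for $\bar x$, the new $y(x)$ equals $\bar x$ on $ff'$, and equals $x$ on all other links $fj$. On $ff'$, the labellings $x$ and $y(x)$ therefore agree above position $p$, and have bits 1 and 0 respectively at $p$. This gives invariant 4 for block $f$. Invariant 4 persists for the blocks fixed earlier, because $x$ and $\bar x$ differ only on $ff'$, whose ends were both free. Finally, invariant 3 holds for the free set $F\setminus\{f\}$, since its least element is $f'$ and it no longer requires agreement on $ff'$.

With $\gamma_i$ chosen in either case, draw $(U_i,W_i)$ from Lemma 8. Restrict coordinate $i$ of $A_x$ to $U_i$ and that of $B_x$ to $W_i$, and project this coordinate away. By thickness, each point of $(A_x)_{-i}$ is lost with probability at most $1/8$. By Markov's inequality, more than half of these points are lost with probability at most $1/4$. The same holds for $B_x$.

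Hence some choice of $(U_i,W_i)$ retains at least half of both projections for at least half of the $x\in X$. Keep these $x$, replace their sets by the restricted projections, and remove $i$ from $F$. The new sets are thick by Lemma 9(b). Projection never lowers density, and on the narrow side it raises density by a factor of more than 8. So we may multiply the density bound on the narrow side by 4, and the other bound by $1/2$. This completes the step.

We now verify the two assumptions. After $u$ bits have been sent and $w$ blocks have been fixed, $\mu_A\mu_B=2^{w-2u}$. This product is at most 1, so $w\le2u\le k-2$, and thus $|F|\ge2$. In particular, the walk has fewer than $2k$ steps. Each step shrinks $X$ by a factor of at most $4L(2k+1)\le k^3$. So the density of $X$ never falls below $k^{-6k}\ge2^{1-L}$.

The walk therefore reaches a leaf. Let the edge output there belong to block $i$, and take any $x\in X$. If $i\notin F$, invariants 1 and 4 give an input pair at this leaf for which all of Alice's edges in block $i$ belong to Bob's subgraph. If $i\in F$, thickness and $\tau|\Lambda|>1$ give an input pair at this leaf for which Alice's path avoids the branch containing the output edge. In both cases the answer is wrong. □

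**Theorem 4.** *For infinitely many $m$ there is a series-parallel instance with $m$ edges, and integer delays of at most $m$ bits, with the following properties.*

(a) *Every expanded network with a finite ratio has size at least $2^{m^{1/19}}$.*

(b) *Every $(\min,+)$ program of size $S$ and ratio $\rho$ satisfies*

$$\log S\cdot\log(2\rho m)\ge m^{1/9-o(1)}.$$

*In particular, if $\rho\le2^{m^{1/19}}$, then $S\ge2^{m^{1/19}}$.*

**Proof.** The delays in our instance have at most $kL\le m$ bits, and $k\ge m^{1/9-o(1)}$ by (4). Lemmas 7 and 10 give $\log^2S=\Omega(k)$ for an expanded network, and $\log S\cdot\log(2\rho m)=\Omega(k)$ for a $(\min,+)$ program. Since $2/19<1/9$, the stated bounds follow for large $k$. □

## 4. Discussion

The dependence of the Lorenz–Raz table on the costs cannot be removed within expanded networks or $(\min,+)$ programs of small size. It can be removed in a linear program of quasi-polynomial size, where the table reappears as a dual solution. By separation, Theorem 3 says that for every feasible $x$, the vector $(1+\varepsilon)x$ dominates a convex combination of $T$-paths. This property continues to hold when further constraints are imposed on $x$.

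Lemma 10 and the theorem of [16] also show that the Boolean function "$H$ contains a $T$-path" can require monotone circuits of depth $m^{1/9-o(1)}$, with gates of fan-in two. For knapsack the corresponding depth is $O(\log^2m)$ by the result of Beimel and Weinreb [4], so the parallel branches in our instance are essential. De Rezende et al. [9] earlier separated monotone real formulas from monotone Boolean formulas, using a different function and obtaining a better exponent.

We have not tried to optimize the exponents in Theorem 4. The main question left open is whether the size in Theorem 3 can be made polynomial in $m$ and $1/\varepsilon$.
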